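# How Perfect Can a Power-Law Learning Curve Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hutter's model of a learner that memorizes i.i.d. features, Zipf-distributed data give expected learning curves that are hard to tell from a power law $cn^{-\beta}$. We ask how close any data distribution can get, and what closeness reveals about the data. For every $0<\beta<1$ and $c>0$ we find the exact asymptotic answer. The deviation reaches $(1-o(1))A\,n^{3\gamma/2-1}e^{-\kappa n^\gamma}$ infinitely often, where $\gamma=\frac{1-\beta}{2-\beta}$ and $A,\kappa$ are explicit, and a slightly corrected Zipf law attains this bound. Near-perfect fits are also rigid. If the deviation is $O(e^{-Kn^\gamma})$ for some $K>2^{\gamma-1}\kappa$, then the $j$th largest probability follows such a Zipf law up to an error exponentially small in $j$. This threshold is sharp.

## 1 Introduction

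**Power laws from memorization.** A learner that stores its training examples errs only on features it has not met. Hutter [Hut21] proposed this as a minimal model of scaling with data size. If the $j$th most frequent feature has probability proportional to $j^{-(1+\alpha)}$, the expected error after $n$ examples decays like $n^{-\beta}$ with $\beta=\alpha/(1+\alpha)$. The mechanism has since been built into broader accounts of neural scaling [MLGT23, Dęb25].

**The quality of the fit.** Hutter replaces the sum over features by an integral and bounds the difference by $1/(en)+o(1/n)$. In his experiments the fit to exact Zipf data looks flawless. For text it is worse, which he attributes to the many words with tied frequencies. This suggests two questions. How exactly can a learning curve follow a power law? And is an extremely good fit peculiar to Zipf data?

**Theory: Leading order.** For $0<\beta<1$, the curve is asymptotic to a multiple of $n^{-\beta}$ if and only if the probabilities are asymptotically Zipf [Kar67, GHP07]. This leaves each feature free to move by $o(j)$ ranks and says nothing about the best possible fit.

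**Theory: Remainders.** Flajolet and Vepstas [FV08] found an oscillating remainder with decay $e^{-2\sqrt{\pi n}}$ in a sum corresponding to the non-normalizable case $\alpha=0$, and noted that their method applies to related sums. Our Theorem 1 is a computation of the same kind. Statements about *all* distributions belong to Tauberian remainder theory, developed by Freud, Korevaar and Ganelius [Kor04, Ch. VII], from which we borrow the use of polynomial test functions. That theory gives orders of magnitude, whereas rigidity depends on the constant in the exponent. We also use the sharp form of Ingham's theorem due to Debruyne and Vindas [DV18], which builds on [GV81].

**Theory: Rigid point sets and exponential sums.** If the first $\lfloor N/2\rfloor$ non-constant Fourier modes of $N$ points on a circle vanish, the points are equally spaced. This crystallization is familiar from work on "stealthy" configurations [FPSS91]; see [GL18] for infinite systems. Our Lemma 6 is a one-sided, quantitative analogue. Approximating powers by finitely many exponentials with free weights is also well studied [BM10], and the sharp rate on $[1,\infty)$ was recently obtained in [SGA26]. A learning curve has infinitely many terms, and each weight is dictated by its decay rate.

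**This work.** For expected curves and $0<\beta<1$, we determine the smallest possible asymptotic amplitude of the deviation, including its leading constant, and show that Zipf data attain it (Theorem 7). We find the exact accuracy beyond which the data must be Zipf up to exponentially small errors (Theorem 3). We also show that tuning the distribution to a window $[N,QN]$ gains arbitrarily little in the exponential rate once $Q$ and $N$ are large (Theorem 8). To our knowledge these three results are new.

**Contents.** Section 2 fixes the setup. Section 3 computes the deviation for Zipf data, Section 4 proves rigidity, and Section 5 proves optimality. Section 6 gives numerical examples. Section 7 treats cumulative errors and gradient descent, and Section 8 concludes. The longer derivations are in Appendices A–E, and Appendix F lists notation.

## 2 Setup

**The model.** Features are drawn i.i.d. with probabilities $\theta_1\ge\theta_2\ge\dots\ge0$ summing to 1. The expected error after $n$ examples is the probability that the next feature is new:
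$$E_n=\sum_j\theta_j(1-\theta_j)^n .$$
We reserve $i$ for the imaginary unit. Unless fixed explicitly, $C$ and $\delta$ are positive constants that may change from line to line.

**Power laws.** At the accuracy we need, $n^{-\beta}$ and $(n+1)^{-\beta}$ are very different targets, so we treat such variants together. A *power law* with exponent $\beta>0$ and coefficient $c>0$ is a sequence
$$P_n=\int_0^\eta u^{\beta-1}h(u)(1-u)^n\,du+O(e^{-\delta n}),\tag{1}$$
where $h(u)=\sum_kh_ku^k$ is real-analytic at 0, $h_0=c/\Gamma(\beta)$, and $\eta>0$ is small. We may decrease $\eta$ at will, and we always take $h>0$ on $[0,\eta]$. Two examples are:

- $P_n=c(n+n_0)^{-\beta}$, with $h(u)=h_0\big(\frac{-\ln(1-u)}u\big)^{\beta-1}(1-u)^{n_0-1}$. This includes the pure law $cn^{-\beta}$.
- The *factorial* law $P_n=c\,n!/\Gamma(n+1+\beta)$, with $h$ constant.

We study the *residual* $\Delta_n:=E_n-P_n$.

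**Only $\beta<1$ occurs.** If $E_n\sim cn^{-\beta}$, Karamata's Tauberian theorem gives $\sum_{\theta_j\le u}\theta_j\sim cu^\beta/\Gamma(1+\beta)$ as $u\to0$. The jumps of the left side are then $o(u^\beta)$. But it jumps by at least $u$ at every $u=\theta_j>0$, and there are infinitely many of these. Hence $\beta<1$, which we assume everywhere except in Theorem 9.

**Constants.** Put $\rho:=1-\beta=1/(1+\alpha)$ and $a:=h_0/\rho$, and define
$$\gamma:=\frac{\rho}{1+\rho},\qquad \phi:=\frac\pi2(1-\gamma),\qquad b:=(2\pi a\rho)^{1-\gamma},\qquad \kappa+i\omega:=\frac b\gamma\,e^{i\phi}.\tag{2}$$
Note that $\gamma<\frac12$ and $\rho\phi=\frac\pi2-\phi$. The optimal amplitude will be
$$A_n:=\sqrt{\frac{2b^3}{\pi(1+\rho)}}\;n^{3\gamma/2-1}e^{-\kappa n^\gamma}.$$
For a frequency $R>0$ we also use $\kappa_R:=\kappa\,(R/2\pi)^{1-\gamma}$, $r_n:=(a\rho R/n)^{1-\gamma}$ and $\Lambda:=nr_n$. These satisfy
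$$Ra\,r_n^{-\rho}=\Lambda/\rho,\qquad \kappa_Rn^\gamma=\frac{\Lambda\cos\phi}{\gamma},\qquad nr_n^2\to0.\tag{3}$$

**The matched Zipf law.** The law $P$ assigns to a small probability $u$ the *nominal rank*
$$W(u):=\sum_k\frac{h_k}{\rho-k}u^{k-\rho}=au^{-\rho}+O(u^\beta),\qquad -uW'(u)=u^{\beta-1}h(u).$$
The function $(W/a)^{-1/\rho}=u+O(u^2)$ is analytic at 0, so it has an analytic inverse $V(v)=v+O(v^2)$. Thus $U(w):=V((a/w)^{1/\rho})$ inverts $W$ and is analytic for large $\operatorname{Re}w$. For every large $w_0$, (1) becomes
$$P_n=\int_{w_0}^\infty U(w)(1-U(w))^n\,dw+O(e^{-\delta n}).\tag{4}$$
We call $\theta$ a *matched Zipf law* with shift $\sigma\in\mathbb R$ if, for all large $j$,
$$\theta_j=U(j+\sigma)=\Big(\frac a{j+\sigma}\Big)^{1+\alpha}\big(1+O(j^{-1-\alpha})\big).$$
For the factorial law the correction factor is absent. Matched laws exist for every $\sigma$: prescribe the tail from a large index on, and spread the remaining mass evenly over the earlier features. Changing finitely many features changes $E_n$ only by $O(e^{-\delta n})$.

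## 3 The Ripple of a Zipf Curve

We first show that Zipf data oscillate around their power law.

**Theorem 1 (Ripple).** *A matched Zipf law with shift $\sigma$ has*
$$\Delta_n=A_n\big(\cos\xi_n+o(1)\big),\qquad \xi_n:=\omega n^\gamma+(\tfrac12-\beta)\phi-2\pi\sigma.$$

Since $\xi_n\to\infty$ with increments tending to 0, this gives $\limsup|\Delta_n|/A_n=1$.

**Intuition.** Features of probability about $u$ are damped by $e^{-nu}$. There are about $u^{-\rho}$ of them, and summing over a regular grid of that size suppresses its graininess exponentially in $u^{-\rho}$. The two effects balance at $u\approx n^{\gamma-1}$, where both exponents have order $n^\gamma$.

**Irregular grids.** The same calculation covers a family of irregular distributions, which we need for sharpness. Appendix A proves Theorem 1 and the next lemma together.

**Lemma 2.** *Let $F(w)=\sin\pi(w-\sigma)+g(w)$. Suppose that either $g=0$ and $R=2\pi$, or $0<R\le\pi$ and $g$ is entire and real on $\mathbb R$ with $|g(w)|\le\frac12e^{(\pi-R)|\operatorname{Im}w|}$. Then $F$ has one simple zero $w_j$ in each interval $(j+\sigma-\frac12,\,j+\sigma+\frac12)$ and no other zeros. If $\theta_j=U(w_j)$ for large $j$, then $\Delta_n=O(e^{-\kappa_Rn^\gamma})$.*

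## 4 Near-Perfect Fits Force Zipf's Law

We now let $\theta$ be arbitrary and recover it from the size of its residual.

**Grain.** Define the *grain* $m\in[0,\infty]$ of $\theta$ relative to $P$ by
$$\liminf_{n\to\infty}\frac{-\ln|\Delta_n|}{n^\gamma}=\kappa\,m^{\gamma-1}.$$
A smaller grain means a better fit. Matched Zipf laws have grain 1.

**Theorem 3 (Rigidity).**

*(a) Every distribution has grain $m\ge1$. If $m<\infty$, then for some $\sigma$,*
$$\limsup_{j\to\infty}|W(\theta_j)-j-\sigma|\le\frac{m-1}2.$$

*(b) If $m<2$, then $\theta_j=U(j+\sigma)+O(e^{-\delta j})$ for some $\sigma\in\mathbb R$ and $\delta>0$.*

*(c) For every integer $m\ge1$, the bound in (a) is best possible. In particular, (b) fails for $m=2$.*

*(d) For every $M>2$ there is an integer $L$ with the following property. For every bit sequence $(y_k)$, some distribution of grain at most $M$ satisfies, for all large $k$, $W(\theta_{kL})=kL$ if $y_k=0$ and $|W(\theta_{kL})-kL|>0.1$ if $y_k=1$.*

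So below grain 2 the tail of the distribution has one free parameter, up to exponentially small errors. Above grain 2 it can encode an arbitrary message at a positive rate.

**Three tools.** Say that a function analytic on $\operatorname{Re}s>0$ *has gap $R$* if it continues analytically to a neighbourhood of $[-iR,iR]$. The first lemma, proved in Appendix B, turns a small residual into a gap.

**Lemma 4.** *Let $u^\rho W(u)$ be real-analytic at 0 with value $a$, and let $u^pq(u)$ be real-analytic at 0 for some real $p$. Let $\eta$ be small enough, and let $\nu$ be a finite signed measure on $(0,\eta]$ with*
$$\nu_n:=\int(1-u)^n\,d\nu=O(e^{-Kn^\gamma}),\qquad K>\kappa_R.$$
*Then $S(s):=\int e^{-sW}q\,d\nu$ has gap $R$.*

**Lemma 5.** *Let $\mathcal N$ be nondecreasing and vanish on $(-\infty,0]$. Suppose that $D(s):=\int e^{-sx}d\mathcal N(x)$ converges for $\operatorname{Re}s>0$, and that $D(s)-1/s$ has gap $R$ and value $d$ at 0. Then $\limsup_{x\to\infty}|\mathcal N(x)-x-d|\le\pi/R$.*

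*Proof.* We use this special case of [DV18, Thm. 1.3]: if $f\ge-1$ is locally integrable on $[0,\infty)$, and its Laplace transform $\hat f$ converges for $\operatorname{Re}s>0$ and has gap $R$, then $\limsup|\int_0^xf-\hat f(0)|\le\pi/R$.

Take $f(x)=(\mathcal N(x)-\mathcal N(x-\varepsilon))/\varepsilon-1$. Then $\hat f(s)=D(s)\frac{1-e^{-\varepsilon s}}{\varepsilon s}-\frac1s$ and $\hat f(0)=d-\varepsilon/2$. Also $x+\int_0^xf$ lies between $\mathcal N(x-\varepsilon)$ and $\mathcal N(x)$. Let $\varepsilon\to0$. ∎

The third lemma, proved in Appendix C, exploits the fact that features come in whole numbers.

**Lemma 6.** *If in Lemma 5 the function $\mathcal N$ counts a sequence $0<w_1\le w_2\le\dots$ and $R>\pi$, then $w_j=j+\sigma+O(e^{-\delta j})$ for some $\sigma\in\mathbb R$ and $\delta>0$.*

**Proof of Theorem 3.** Let $m<\infty$ and $R<2\pi/m$, and put
$$d\nu=\sum_{0<\theta_j\le\eta}\theta_j\delta_{\theta_j}-u^{\beta-1}h(u)\,du\quad\text{on }(0,\eta].$$
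Then $\nu_n=\Delta_n+O(e^{-\delta n})$, so Lemma 4 applies with $q=1/u$. It shows that
$$\sum_{0<\theta_j\le\eta}e^{-sW(\theta_j)}-\frac{e^{-sW(\eta)}}s$$
has gap $R$. The sum therefore has a pole at 0, so all $\theta_j$ are positive. Set $w_j:=W(\min\{\theta_j,\eta\})$. Then $\sum_je^{-sw_j}-1/s$ differs from the displayed function by an entire function, and so has gap $R$ as well.

(a) The counting function satisfies $\mathcal N(w_j)\ge j$ and $\mathcal N(w_j-)\le j-1$. Lemma 5 gives
$$\limsup_j\big|w_j-j+d+\tfrac12\big|\le\frac\pi R-\frac12 .$$
Let $R\uparrow2\pi/m$. The left side is nonnegative, so $m\ge1$.

(b) If $m<2$ we can take $R>\pi$. Apply Lemma 6 and use that $U'$ is bounded.

(c) The power law $P/m$ has rank function $W/m$. Repeat each tail probability of one of its matched laws $m$ times, and adjust finitely many features to normalize. Up to $O(e^{-\delta n})$, the residual relative to $P$ is $m$ times that of Theorem 1 with $a/m$ in place of $a$. By (2) the grain is exactly $m$. In each block of ties, $W(\theta_j)-j$ takes $m$ values at unit spacing, so no $\sigma$ does better than $(m-1)/2$.

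(d) Choose $L$ with $\frac1L\le\frac12-\frac1M$. With $\operatorname{sinc}x=\sin x/x$, put
$$g(w)=\tfrac12\sum_ky_k\operatorname{sinc}^2\pi(w/L-k).$$
Parseval's identity for $t\mapsto e^{2\pi itw/L}$ on $[-\frac12,\frac12]$ gives $|g(w)|\le\frac12e^{2\pi|\operatorname{Im}w|/L}$. So Lemma 2 applies with $\sigma=0$ and $R=2\pi/M$, and yields grain at most $M$. We have $F(kL)=y_k/2$, and $|F'|\le3\pi/2$ on $\mathbb R$ by Bernstein's inequality. Hence $w_{kL}=kL$ if $y_k=0$, and $|w_{kL}-kL|\ge1/(3\pi)>0.1$ otherwise. ∎

## 5 No Distribution Beats Zipf

Theorem 3(a) shows that the rate $\kappa$ cannot be improved. We now show that the prefactor cannot be improved either.

**Theorem 7 (Optimality).** *For every power law $P$ with $0<\beta<1$,*
$$\min_\theta\ \limsup_{n\to\infty}\frac{|E_n-P_n|}{A_n}=1,$$
*where the minimum is over all probability distributions. Every matched Zipf law attains it.*

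By rigidity, the only competitors are exponentially small perturbations of a matched law. Their effect on $E_n$ may be as large as the ripple itself. We show that they cannot act at the ripple's frequency or at its harmonics.

*Proof.* We may assume that $f_n:=\Delta_n/A_n$ is bounded. Then $m\le1$, and Theorem 3(b) supplies a shift $\sigma$. Put $\theta_j^0:=U(j+\sigma)$ and, for a large $j_0$,
$$Y(t):=\sum_{j\ge j_0}\big[\theta_j(1-\theta_j)^t-\theta_j^0(1-\theta_j^0)^t\big].$$
By Theorem 1, $f_n=\cos\xi_n+Y(n)/A_n+o(1)$. In particular $Y(n)=O(A_n)$.

Define the mean
$$\langle g_n\rangle:=\lim_{x\downarrow0}\,x\sum_{n\ge1}\gamma n^{\gamma-1}e^{-xn^\gamma}g_n .$$
For $g_n=e^{ik\omega n^\gamma}$ the summand has derivative $O(n^{2\gamma-2})$, which is integrable. The sum is therefore its integral $e^{-(x-ik\omega)}/(x-ik\omega)$ plus $O(1)$. Hence $\langle1\rangle=1$, $\langle e^{ik\xi_n}\rangle=0$ for $k\ne0$, and null sequences have mean 0. Appendix D proves that
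$$\big\langle e^{ik\xi_n}\,Y(n)/A_n\big\rangle=0\quad\text{for all integers }k\ne0.\tag{5}$$
Thus $\langle f_ne^{ik\xi_n}\rangle$ equals $\frac12$ for $k=\pm1$ and 0 for $|k|\ge2$.

Let $\Phi_M(\xi)=\sum_{|k|<M}(1-\frac{|k|}M)e^{ik\xi}\ge0$ be the Fejér kernel, and put $\Phi_M^\pm(\xi)=\frac12[\Phi_M(\xi)\pm\Phi_M(\xi+\pi)]$. Then $\Phi_M^-$ contains only odd harmonics, $|\Phi_M^-|\le\Phi_M^+$, and $\langle\Phi_M^+(\xi_n)\rangle=1$. Therefore
$$1-\tfrac1M=\langle f_n\Phi_M^-(\xi_n)\rangle\le\limsup|f_n|.$$
Let $M\to\infty$. Theorem 1 gives attainment. ∎

**Finite windows.** Theorem 7 leaves open whether the bad sample sizes could be very sparse, or could be avoided by tuning $\theta$ to a given range. At the level of the exponential rate, neither is possible. The proof is in Appendix E.

**Theorem 8 (Every window).** *For every power law $P$ with $0<\beta<1$ and every $K>\kappa$, there are $Q$ and $N_0$ such that*
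$$\max_{N\le n\le QN}e^{Kn^\gamma}|E_n-P_n|>1$$
*for all $N\ge N_0$ and all distributions $\theta$.*

## 6 Numerical Examples

The exact Zipf law $\theta_j=j^{-(1+\alpha)}/\zeta(1+\alpha)$ is matched to the factorial law with $a=\zeta(1+\alpha)^{-\rho}$. The table compares direct summation with the leading term of Theorem 1.

| $\alpha$ | $\beta$ | $\gamma$ | $\kappa$ | $n$ | $\Delta_n/P_n$ | $A_n\cos\xi_n/P_n$ |
|---|---|---|---|---|---|---|
| 3 | 0.75 | 1/5 | 2.18 | $10^2$ | −1.33% | −1.39% |
| 9 | 0.9 | 1/11 | 1.03 | $10^6$ | +13.1% | +13.6% |

For steep laws the ripple thus remains large at a million examples. For $\alpha=1$, one of the cases plotted in [Hut21], $A_n/P_n$ is already about $7\cdot10^{-6}$ at $n=100$, far too small to see.

## 7 Extensions

**Cumulative error.** The sum $\sum_{n<N}E_n$ is the expected number of distinct features, so a power law for it is Heaps' law. Suppose it equals $\frac c\rho N^\rho+\text{const}+O(e^{-KN^\gamma})$. Taking differences gives $\Delta_n=O(e^{-Kn^\gamma})$ for the power law $P_n=c\int_0^1(n+t)^{-\beta}dt$. By Theorem 3, $K\le\kappa$, and $K>2^{\gamma-1}\kappa$ forces the conclusion of part (b). Summing Theorem 1 shows that every $K<\kappa$ is attained.

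**Free weights and gradient descent.** Gradient descent with a fixed stable step size, on a convex quadratic with discrete spectrum, has excess loss
$$L_n=\sum_jp_j(1-u_j)^n,$$
with distinct rates $u_j\in(0,1]$ and summable weights $p_j>0$. Power laws for such curves are studied in [VY22]. The weights are now unrelated to the rates, and the quality of the fit bounds the number of rates from below.

**Theorem 9.** *Let $P$ be a power law with any exponent $\beta>0$. Choose $0<\rho<1$ and $a>0$ freely, and define $\gamma,\kappa$ by (2). If $|L_n-P_n|\le e^{-(\kappa-o(1))n^\gamma}$, then*
$$\liminf_{u\to0}u^\rho\,\#\{j:u_j\ge u\}\ge a .$$
*Some curve $L$ satisfying the hypothesis attains equality.*

*Proof.* The proof of Lemma 4 does not use $\rho=1-\beta$. Apply it with $W=au^{-\rho}$ and $q=-W'(u)u^{1-\beta}/h(u)$ to $d\nu=\sum_jp_j\delta_{u_j}-u^{\beta-1}h\,du$ on $(0,\eta]$. Let $\mathcal N$ be the pure jump function with jump $p_jq(u_j)$ at $W(u_j)$ for each $u_j\le\eta$. Lemma 5 applies for every $R<2\pi$, so $\limsup|\mathcal N(x)-x-d|\le\frac12$. The jumps are thus eventually at most $1+o(1)$, while $\mathcal N(x)\sim x$. Hence there are at least $(1-o(1))x$ jumps up to $x$.

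For equality, take $U(w)=(a/w)^{1/\rho}$, and $u_j=U(j)$ and $p_j=1/q(u_j)$ for large $j$. The upper bound in Appendix A applies with $G_n=(1-U)^n/q(U)$. Of the prefactor it uses only that it is analytic, real on the real axis and $O(|w|^{-1-\delta})$. ∎

## 8 Discussion

**Summary.** In the memorization model with $0<\beta<1$, the discreteness of features sets an exact limit on how well an expected learning curve can follow a power law. Matched Zipf laws attain it. Any distribution whose exponential rate exceeds $2^{\gamma-1}$ times the optimum is an exponentially small perturbation of one. Grouping the features into regular ties of size $m$ multiplies the rate by exactly $m^{\gamma-1}$, which gives an asymptotic counterpart to Hutter's observation about tied word frequencies.

**Limitations.** The results concern expected curves. For large $n$, sampling noise in a single run far exceeds the ripple, so Theorem 3 is not a practical test for Zipf's law. We do not know the best bound in Theorem 3(a) for non-integer $m>2$, nor the best rate in Theorem 8 for a prescribed $Q$.

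## A Sum Minus Integral

We prove Lemma 2 and Theorem 1. Write $y=\operatorname{Im}w$.

**Zeros.** On the lines $\operatorname{Re}w\in\sigma+\frac12+\mathbb Z$ we have $|\sin\pi(w-\sigma)|=\cosh\pi y>|g(w)|$. The sine also dominates $g$ for large $|y|$. By Rouché's theorem each strip between consecutive lines contains exactly one zero of $F$, which is real by symmetry.

Put $T:=-\frac1{2\pi i}F'/F-\frac12$. On those lines $T$ is bounded, because $|F|\ge\delta e^{\pi|y|}$ and $|F'|\le Ce^{\pi|y|}$. For $y\ge0$ we have $F=\frac i2e^{-i\pi(w-\sigma)}(1+O(e^{-Ry}))$, so Cauchy's estimate gives $T=O(e^{-Ry})$ for large $y$. If $g=0$, then $T=e^{2\pi i(w-\sigma)}(1+o(1))$ uniformly as $y\to\infty$.

**Contour.** Fix a large $w_0\in\sigma+\frac12+\mathbb Z$. Let $\mathcal C$ run vertically from $w_0$ to the ray $\arg w=\rho\phi$ and then outward along it. Between $\mathcal C$ and its mirror image, $v=(a/w)^{1/\rho}$ is small and $|\arg v|\le\phi$. Hence
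$$|1-U|\le e^{-\frac12|v|\cos\phi},\qquad G_n:=U(1-U)^n=O(|w|^{-1/\rho}).$$
Apply the residue theorem to $G_nF'/F$ in this region, closing it along the vertical lines above. The closing segments contribute $o(1)$ since $1/\rho>1$. We obtain
$$\sum_{w_j>w_0}G_n(w_j)-\int_{w_0}^\infty G_n\,dw=2\operatorname{Re}\int_{\mathcal C}G_nT\,dw .$$
By (4), the left side is $\Delta_n+O(e^{-\delta n})$. The vertical part of $\mathcal C$ contributes $O(e^{-\delta n})$.

**Upper bound.** On the ray put $v=r_nte^{-i\phi}$. By (3),
$$-nv+iRw=-\Lambda e^{-i\phi}\psi(t),\qquad\psi(t):=t+t^{-\rho}/\rho.$$
The function $\psi$ is strictly convex, with minimum $\psi(1)=1/\gamma$ and $\psi''(1)=1+\rho$. Since $\int_{\mathcal C}|U||dw|<\infty$, the part $t>4/\gamma$ contributes $O(e^{-2\kappa_Rn^\gamma})$. For $t\le4/\gamma$ we have $(1-U)^n=e^{-nv}(1+o(1))$ uniformly, because $nr_n^2\to0$. There $(1-U)^nT=O(e^{-\kappa_Rn^\gamma})$. This proves Lemma 2.

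**Asymptotics.** Let $g=0$ and $R=2\pi$. We have $dw=-\rho w\,dt/t$, and $t$ decreases along the ray. Also $\rho wv=\frac{\Lambda^2}{2\pi n}t^\beta e^{-i\beta\phi}$. The part $t\le4/\gamma$ therefore equals
$$\frac{\Lambda^2}{2\pi n}e^{-i\beta\phi-2\pi i\sigma}\int_0^{4/\gamma}(1+o(1))\,t^{\beta-1}e^{-\Lambda e^{-i\phi}\psi(t)}dt .$$
Since $\cos\phi>0$, Laplace's method applies, and the integral is asymptotic to
$$\sqrt{\frac{2\pi}{(1+\rho)\Lambda}}\;e^{i\phi/2}\,e^{(-\kappa+i\omega)n^\gamma}.$$
The uniform $o(1)$ is harmless because the integral of the modulus has the same order. Taking twice the real part, with $\Lambda=bn^\gamma$, gives Theorem 1. ∎

## B From Residuals to Gaps

We prove Lemma 4.

**A contour estimate.** Let $\mathcal I_n$ be the imaginary axis, oriented upward, with $[-ir_n,ir_n]$ replaced by the right semicircle. For large $n$, $z\in\mathcal I_n$, $|\operatorname{Re}s|\le\varepsilon$ and $|\operatorname{Im}s|\le R$, we claim that
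$$\big|e^{-saz^{-\rho}}(1-z)^{-n-1}\big|\le\frac C{|1-z|^2}\exp\Big(\kappa_Rn^\gamma+\frac{\varepsilon\Lambda}{\rho R}\Big).\tag{6}$$
Let $\chi=|\arg z|\le\pi/2$. Since $|z|\ge r_n$, (3) gives
$$\operatorname{Re}(-saz^{-\rho})\le\frac\Lambda\rho\Big(\frac\varepsilon R+\sin\rho\chi\Big).$$
Also $|1-z|^{1-n}\le Ce^{\Lambda\cos\chi}$. This is immediate on the axis, and follows from $nr_n^2\to0$ on the semicircle. Finally, $\cos\chi+\sin(\rho\chi)/\rho$ is concave on $[0,\frac\pi2]$. Its derivative vanishes at $\chi=\phi$, where its value is $\cos\phi/\gamma$. This proves (6).

**Expansion in moments.** Let $s>0$ and $f_s:=e^{-sW}q$. On the half-disc $\{|z|\le2\eta,\ \operatorname{Re}z\ge0\}$, $f_s$ vanishes at 0 faster than any power, because $\rho<1$. Represent $f_s(u)$ for $0<u\le\eta$ by Cauchy's formula on the boundary of this half-disc, and integrate against $\nu$.

The arc contributes an entire function $S_0(s)$. On the diameter, expand
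$$\frac1{u-z}=\sum_{n\ge0}\frac{(1-u)^n}{(1-z)^{n+1}}.$$
The sum of the moduli is at most $1/(|1-z|-1)=O(|z|^{-2})$, so Fubini's theorem gives
$$S(s)=S_0(s)+\sum_n\nu_nJ_n(s),\qquad J_n(s)=\frac1{2\pi i}\int_{-2i\eta}^{2i\eta}\frac{f_s(z)\,dz}{(1-z)^{n+1}} .$$
Indenting the path to the right of 0 leaves $J_n(s)$ unchanged and extends $J_n$ to an entire function. For large $n$ we indent along $\mathcal I_n$. On this path $W-az^{-\rho}=O(1)$ and $q=O(n^{|p|})$.

Now apply (6) with some $R'>R$ satisfying $\kappa_{R'}<K$, and with small $\varepsilon$. The series converges uniformly on $|\operatorname{Re}s|\le\varepsilon$, $|\operatorname{Im}s|\le R'$. By the identity theorem it provides the required continuation of $S$. ∎

## C A Gap Beyond π Forces a Lattice

We prove Lemma 6 by constructing an entire function with zeros $w_j$ and showing that it is almost a cosine. Fix $0<\delta<1$ such that $D(s)-1/s$ is analytic near the rectangle $|\operatorname{Re}s|\le\delta$, $|\operatorname{Im}s|\le R$. Write $z=x+iy$.

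**The entire function.** Let $\mathcal C_\pm$ run vertically from $-\delta$ to $-\delta\pm iR$ and then horizontally to the right. For $x<0$ define
$$\ell_\pm(z):=-\int_{\mathcal C_\pm}e^{sz}D(s)\frac{ds}s .$$
The only singularity between the paths is the double pole at 0, so $\ell_+-\ell_-=2\pi i(z+d)$. Put
$$\ell:=\tfrac12(\ell_++\ell_-)=\ell_+-i\pi(z+d),$$
which is real on the negative axis. Since $sD(s)$ is regular at 0, after differentiating twice we may move the path onto the real axis:
$$\ell''(z)=-\int_{-\delta}^0se^{sz}D(s)\,ds-\sum_j\frac1{(w_j-z)^2}.$$
The first term is entire and bounded for $x\ge0$. Lemma 5 gives $\sum w_j^{-2}<\infty$. Hence $F:=e^\ell$ extends to an entire function
$$F(z)=e^{H(z)}\prod_j(1-z/w_j)e^{z/w_j},$$
where $H''$ is that first term. It is real on $\mathbb R$, and its zeros are exactly the $w_j$ with multiplicity. As $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$, we have $|F(z)|\le Ce^{C|z|^2}$ for $x\ge0$.

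**Estimate on a ray.** For $x<0<y$ and any $\varepsilon>0$, we may turn the tail of $\mathcal C_+$ vertically upward at $\varepsilon+iR$, since $|D(s)|\le D(\varepsilon)$ for $\operatorname{Re}s\ge\varepsilon$. The new integral continues $\ell_+$ to the whole half-plane $y>0$, independently of $\varepsilon$. There $F=e^{\ell_+}e^{-i\pi(z+d)}$.

On the ray $Ry=\delta x$ with $x$ large, choose $\varepsilon=1/x$. The two bounded pieces of the path have $|e^{sz}|\le e^{1-Ry}$, and $D(s)/s$ is bounded on them. The vertical tail contributes $O(D(1/x)e^{-Ry}/y)$, and $D(1/x)=O(x)=O(y)$. So $\ell_+=O(e^{-Ry})$, and
$$F(z)-2\cos\pi(z+d)=e^{-i\pi(z+d)}(e^{\ell_+}-1)-e^{i\pi(z+d)}=O\big(e^{-(R-\pi)y}+e^{-\pi y}\big).$$
Because $R>\pi$, this is $O(e^{-\delta'x})$ for some $\delta'>0$. By symmetry the same bound holds on the conjugate ray.

**Inside the sector.** The two rays enclose an angle less than $\pi/2$. The function $e^{\delta'z}(F(z)-2\cos\pi(z+d))$ is bounded on them and has order at most 2 between them. By the Phragmén–Lindelöf principle it is bounded throughout the sector.

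For large integers $k$, Rouché's theorem now gives exactly one zero of $F$ in the rectangle $k\le x+d\le k+1$, $|y|\le1$. At this real zero $\cos\pi(x+d)=O(e^{-\delta'k})$, so it equals $k+\frac12-d+O(e^{-\delta'k})$. Enumerating the zeros in increasing order proves the lemma. ∎

## D Perturbations Miss the Ripple Frequency

We prove (5). The function $Y$ is analytic and bounded for $\operatorname{Re}t>0$. Both $\theta_j$ and $\theta_j^0$ have order $j^{-1/\rho}$, and they differ by $O(e^{-\delta j})$. The mean value theorem gives
$$|Y(t)|\le C(1+|t|)\sum_je^{-\delta j-\delta j^{-1/\rho}\operatorname{Re}t}\le C(1+|t|)e^{-\delta_1(\operatorname{Re}t)^\gamma}\tag{7}$$
for some $\delta_1>0$. The last step uses $\max\{j,\ j^{-1/\rho}\operatorname{Re}t\}\ge(\operatorname{Re}t)^\gamma$.

Let $\Psi_z(t):=Y(t)t^{-\gamma/2}e^{zt^\gamma}$ and $Z(z):=\sum_{n\ge1}\Psi_z(n)$. Since $Y(n)=O(A_n)$, $Z$ is analytic for $\operatorname{Re}z<\kappa$. The mean in (5) is a constant times $\lim_{x\downarrow0}xZ(\kappa-x+ik\omega)$. It thus suffices to continue $Z$ analytically to the points $\kappa+ik\omega$ with $k\ge1$. Negative $k$ follow by conjugation.

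For real $z<0$, $\Psi_z(t)=O(e^{-\delta|t|^\gamma})$ on $\operatorname{Re}t\ge1$. The Abel–Plana formula gives
$$Z(z)=\int_1^\infty\Psi_z(t)\,dt+\tfrac12\Psi_z(1)+i\int_0^\infty\frac{\Psi_z(1+iy)-\Psi_z(1-iy)}{e^{2\pi y}-1}dy .$$
The last two terms are entire in $z$, since $\gamma<1$. Rotate the first integral to the ray $t=1+re^{i(\pi/2-\varepsilon)}$. By (7), it is then analytic in the half-plane
$$\operatorname{Re}\big(ze^{i\gamma(\pi/2-\varepsilon)}\big)<\delta_1\sin^\gamma\varepsilon .$$
This half-plane meets $\{\operatorname{Re}z<\kappa\}$ in a convex set containing the negative axis, so the formula continues $Z$ to it.

At $z=\kappa+i\omega$ we have $\arg z=\phi=\frac\pi2-\frac{\gamma\pi}2$, and the left side equals $|z|\sin\gamma\varepsilon=O(\varepsilon)$. As $\gamma<1$, the inequality holds for small $\varepsilon$. Increasing $\operatorname{Im}z$ decreases the left side, which covers $k\ge2$. ∎

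## E Finite Windows

We prove Theorem 8 with a nonnegative test function that isolates one feature. Choose $R>2\pi$ with $\kappa_R<K$, and a small $\varepsilon>0$ with $\varepsilon\ln108<K-\kappa_R$. The constant $Q\ge5$ is fixed below. All estimates are for large $N$ and are uniform in $\theta$.

Suppose that $|\Delta_n|\le e^{-Kn^\gamma}$ throughout $[N,QN]$. Let $\mu=\sum_j\theta_j\delta_{\theta_j}$, let $d\mu_0=u^{\beta-1}h\,du$ on $(0,\eta]$, and put $\nu=\mu-\mu_0$. The moments $\nu_n$ are $O(e^{-Kn^\gamma})$ in the window and $O(1)$ everywhere.

**Finding a feature.** Put $k=\lfloor\varepsilon N^\gamma\rfloor$, $l=\lceil N/k\rceil$ and $x=(1-u)^l$. The polynomial $B_*=(4x(1-x))^k$ involves only powers $(1-u)^n$ with $N\le n\le4N$, and its absolute coefficients sum to $8^k$. Hence $\int B_*\,d\nu=O(e^{-\delta N^\gamma})$.

The range $|x-\frac12|\le1/k$ shows that $\int B_*\,d\mu_0\ge N^{-2}$. On the other hand, $B_*\le(8/9)^k$ for $x\notin[\frac13,\frac23]$. So some feature has a probability $u_0$ with $x_0:=(1-u_0)^l\in[\frac13,\frac23]$. In particular $u_0$ has order $1/l$, and so order $N^{\gamma-1}$.

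**Localizing.** Let $k'=\lceil k(1-x_0)/x_0\rceil\le2k$ and
$$B:=\Big(\frac x{x_0}\Big)^k\Big(\frac{1-x}{1-x_0}\Big)^{k'}.$$
This also involves only powers $N\le n\le4N$, and its absolute coefficients sum to at most $108^k$. Without the rounding in $k'$, it would equal $\exp(-\frac k{x_0}\mathrm{KL}(x_0\|x))$. Pinsker's inequality therefore gives
$$0\le B\le(1+3|x-x_0|)\,e^{-2k(x-x_0)^2}.$$
So $B\le1+O(\varepsilon)$ on $I:=\{|u/u_0-1|\le\varepsilon\}$, and $B=O(e^{-\delta N^\gamma})$ off $I$.

**Isolating the feature.** Define $\tilde u$ by $1-\tilde u=(1-\varepsilon u_0)(1-u)$, and put
$$g(u):=\operatorname{sinc}^2\Big(\frac{Ra}2\big(\tilde u^{-\rho}-\tilde u_0^{-\rho}\big)\Big).$$
Then $0\le g\le1$ and $B(u_0)g(u_0)=1$. On $I$ we have $d\mu_0=(1+O(\varepsilon))\,u_0\,|d(a\tilde u^{-\rho})|$. Since $\int_{\mathbb R}\operatorname{sinc}^2(Rw/2)\,dw=2\pi/R$,
$$\int Bg\,d\mu\ge u_0,\qquad\int Bg\,d\mu_0\le\Big(\frac{2\pi}R+O(\varepsilon)+o(1)\Big)u_0.\tag{8}$$

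**Comparing the integrals.** The function $\operatorname{sinc}^2(Rw/2)$ is an average of $e^{iyw}$ over $|y|\le R$. For large $n$, Cauchy's formula gives the coefficient of $(1-u)^n$ in $e^{iyau^{-\rho}}$ as
$$\frac1{2\pi i}\int_{\mathcal I_n}e^{iyaz^{-\rho}}(1-z)^{-n-1}dz.$$
By (6) with $\operatorname{Re}s=0$, this is $O(e^{\kappa_Rn^\gamma})$. Therefore
$$g=\sum_ng_n(1-u)^n,\qquad|g_n|\le Ce^{\kappa_Rn^\gamma-\varepsilon u_0n}.$$
Fix $Q$ so large that $\varepsilon u_0n\ge Kn^\gamma$ for all $n>(Q-4)N$. This is possible because $u_0$ has order $N^{\gamma-1}$. Expanding $Bg$ in powers of $1-u$,
$$\Big|\int Bg\,d\nu\Big|\le C\,108^k\Big[\sum_{n\le(Q-4)N}e^{\kappa_Rn^\gamma-K(n+N)^\gamma}+\sum_{n>(Q-4)N}e^{-(K-\kappa_R)n^\gamma}\Big].$$
Both sums are $O(Ne^{-(K-\kappa_R)N^\gamma})$, so the right side is $o(u_0)$ by the choice of $\varepsilon$. With (8) this gives $1\le2\pi/R+O(\varepsilon)+o(1)$, which is false for small $\varepsilon$ and large $N$. ∎

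## F List of Notation

| Symbol | Meaning |
|---|---|
| $\theta_j$ | $j$th largest feature probability |
| $E_n,\ P_n,\ \Delta_n$ | expected error, target power law, residual |
| $\beta,\ c$ | exponent and coefficient of $P$ |
| $\alpha,\ \rho,\ a$ | parameters of the matched Zipf law |
| $W,\ U,\ \sigma$ | nominal rank, its inverse, rank shift |
| $A_n,\ \xi_n$ | amplitude and phase of the ripple |
| $\gamma,\ \kappa,\ \omega,\ \phi$ | stretching exponent, decay rate, frequency, saddle angle |
| $R,\ \kappa_R$ | gap and corresponding decay rate |
| $m$ | grain |
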